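\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ex}{\mathrm{E}_{\bm{x}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Permutation Symmetry and Fisher Information of Random Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fisher information matrix of a neural network has one block for each pair of units. Amari, Karakida and Oizumi found that, in a random deep network of width $n$, the elements joining two different units are of stochastic order $1/\sqrt n$. Their derivation carries a mean field calculation backward through the layers. We give a short proof that uses no approximation. Up to factors of order 1, each such element is an entry of a matrix of bounded operator norm, averaged over inputs. The units of a layer are interchangeable, so at least $n-1$ entries in the same column have the same distribution, and each has mean square $O(1/n)$. This one argument covers units in the same layer and in different layers, ReLU, narrow output layers, and residual networks. As a supplement, we prove the mean field formula for the diagonal blocks and convergence in the max-norm.
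\end{abstract}

\section{Introduction}

Natural gradient learning (Amari, 1998) multiplies the gradient by the inverse of the Fisher information matrix $\bm G$. One way to make this affordable is to keep only the diagonal blocks of $\bm G$ that belong to single units (Ollivier, 2015; see also Karakida \& Osawa, 2020). Amari, Karakida and Oizumi (2018), called AKO below, gave a reason for this choice. Their main theorem states that, in a random network of width $n$, the discarded elements are $O_p(1/\sqrt n)$.

AKO work under the mean field approximation. They apply the law of large numbers to the last layer, split an expectation by a self-averaging property, and repeat this toward the input (the domino lemma). Units in different layers need a further variance calculation. The difficulty in making this route rigorous is dependence: at each step, the errors of the previous step are multiplied by weights on which they depend. Dependence between the forward and backward passes is often assumed away (Schoenholz et al., 2017). It can be controlled by conditioning the Gaussian weights layer by layer, as in Arora et al.\ (2019) and in the theory of tensor programs (Yang, 2020; see arXiv:2612.37191 for a quantitative version).

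We show that the theorem can be proved without examining this dependence at all. If a random vector has length of order 1 and $n$ identically distributed coordinates, then each coordinate is of order $1/\sqrt n$, however the coordinates depend on one another. We apply this familiar fact to a column of a product of two Jacobians. Sections 2 and 3 fix the model and record crude bounds of order 1, and Section 4 proves the theorem. The only fact needed about random matrices is the textbook bound on the norm of a Gaussian matrix, whose short proof is in Appendix I. Sections 5 and 6 and Appendix II are supplements on which the proof does not depend.

The symmetry that we use is classical (Chen, Lu \& Hecht-Nielsen, 1993). Tsuchida, Roosta and Gallagher (2018) formulated it as exchangeability and applied it to the forward kernels of trained networks. We know of no earlier use of it to prove the theorem of AKO. The closest rigorous work on the block structure that we know is Dong, Zhang, Yao and Sun (2025), which treats the Hessians of linear models and of networks with one hidden layer by random matrix theory and Lindeberg interpolation.

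\section{Random deep networks}

A network of $L$ layers maps an input $\bm x=\bm x^0\in\mathbb R^{n_0}$ to $\bm x^L$ by
\begin{equation}
 \bm u^l=\bm W^l\bm x^{l-1}+\bm b^l,\qquad
 \bm x^l=\varphi(\bm u^l)\in\mathbb R^{n_l},\qquad l=1,\dots,L .
\end{equation}
The weights $w^l_{ia}\sim N(0,\sigma_l^2/n_{l-1})$, the biases $b^l_i\sim N(0,\sigma_{bl}^2)$ and the input are independent. We write $(l,i)$ for unit $i$ of layer $l$. To treat its bias as a weight, we put $w^l_{i0}=b^l_i$ and $x^{l-1}_0=1$.

The hidden widths are of order $n\ge2$, and the output layer may be narrow. That is, for a constant $\kappa$,
\[
 n\le n_l\le\kappa n\quad(1\le l<L),\qquad 1\le n_L\le\kappa n .
\]
The input may have any dimension and any distribution with $\Ex[x_a^2]\le\kappa$ for all $a$. The activation $\varphi$ is any Lipschitz function, for example ReLU or a sigmoid; Appendix II allows polynomial growth. As usual in backpropagation, we put $\varphi'=0$ where $\varphi$ has no derivative. If the bias variances are positive, such points are almost surely not met.

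We write $\E$ for expectation over the weights and biases with the input fixed, and $\|X\|_p=(\E|X|^p)^{1/p}$ for $p\ge2$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|_{\op}$. Constants $C$ may change from line to line and depend only on $L$, $\kappa$, $\varphi$ and the $\sigma$'s. Constants $C_p$ may also depend on $p$.

The weight matrices and the signals are of order 1. For the matrices, Appendix I gives
\begin{equation}\label{eq:W}
 \E\|\bm W^l\|_{\op}^p\le C_p\qquad(2\le l\le L).
\end{equation}
For the signals, note that, given $\bm x^{l-1}$, the $u^l_a$ are independent $N(0,\tau_l^2)$ variables, where
\begin{equation}\label{eq:tau}
 \tau_l^2=\sigma_l^2\,|\bm x^{l-1}|^2/n_{l-1}+\sigma_{bl}^2 .
\end{equation}
Since $|\varphi(u)|\le C(1+|u|)$, the triangle inequality in $L^{p/2}$ gives
\begin{equation}\label{eq:rec}
 \|x^l_a\|_p^2\le C_p\bigl(1+\|\tau_l\|_p^2\bigr)
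 \le C_p\Bigl(1+\frac1{n_{l-1}}\sum_{c=1}^{n_{l-1}}\|x^{l-1}_c\|_p^2\Bigr).
\end{equation}
Starting from $\|x^0_a\|_4^2=x_a^2$, we obtain
\begin{equation}\label{eq:x}
 \Ex\|x^l_a\|_4^2\le C\qquad\text{for all $l$ and $a$}.
\end{equation}

\section{Fisher information of deep networks}

As in AKO, the observed output is $\bm y=\bm x^L+\bm\varepsilon$ with $\bm\varepsilon\sim N(0,\bm I)$. The score of a parameter $w$ is $\bm\varepsilon\cdot\partial\bm x^L/\partial w$, so the Fisher information matrix has elements
\[
 G(w,w')=\Ex\Bigl[\frac{\partial\bm x^L}{\partial w}\cdot\frac{\partial\bm x^L}{\partial w'}\Bigr].
\]
Let $\bm D^l$ be the diagonal matrix with entries $\varphi'(u^l_i)$, and put
\begin{equation}\label{eq:J}
 \bm J^m=\frac{\partial\bm x^L}{\partial\bm u^m}
 =\bm D^L\bm W^L\bm D^{L-1}\cdots\bm W^{m+1}\bm D^m,
 \qquad \bm K^{ml}=(\bm J^m)^T\bm J^l .
\end{equation}
In particular $\bm J^L=\bm D^L$. The vector $\partial\bm x^L/\partial w^m_{ia}$ is $x^{m-1}_a$ times column $i$ of $\bm J^m$. Therefore
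\begin{equation}\label{eq:G}
 G(w^m_{ia},w^l_{jc})=\Ex\bigl[K^{ml}_{ij}\,x^{m-1}_a\,x^{l-1}_c\bigr].
\end{equation}
The operator norm is submultiplicative, $\|\bm D^l\|_{\op}\le C$, and the weight matrices are independent. Hence (\ref{eq:W}) gives, for every input,
\begin{equation}\label{eq:K}
 \E\|\bm K^{ml}\|_{\op}^p\le C_p .
\end{equation}

\section{Block structure of Fisher information matrix}

All the bounds so far are of order 1. The factor $1/\sqrt n$ comes from the following lemma.

\medskip\noindent
\textbf{Swap Lemma}\quad For every input and any two different units $(m,i)$ and $(l,j)$,
\[
 \E\bigl[(K^{ml}_{ij})^2\bigr]\le C/n .
\]

\begin{proof}
Since $K^{ml}_{ij}=K^{lm}_{ji}$, we may assume $m\le l$. Since $\bm K^{LL}$ is diagonal, we may assume $m<L$.

Take any unit $(m,k)\ne(l,j)$, and let $\bm P$ be the permutation matrix that swaps $i$ and $k$. Relabel these two units of layer $m$:
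\begin{equation}\label{eq:swap}
 (\bm W^m,\bm b^m,\bm W^{m+1})\longmapsto(\bm P\bm W^m,\bm P\bm b^m,\bm W^{m+1}\bm P).
\end{equation}
This preserves the distribution of the parameters. It turns $\bm D^m$ into $\bm P\bm D^m\bm P$ and does not change $\bm u^{m+1},\dots,\bm u^L$. By (\ref{eq:J}), it swaps columns $i$ and $k$ of $\bm J^m$ and does not change column $j$ of $\bm J^l$. Thus $K^{ml}_{kj}$ has the same distribution as $K^{ml}_{ij}$.

There are at least $n_m-1$ such $k$, and no column of a matrix is longer than its operator norm. Hence, by (\ref{eq:K}),
\begin{equation}\label{eq:count}
 (n_m-1)\,\E\bigl[(K^{ml}_{ij})^2\bigr]
 \le\E\sum_k(K^{ml}_{kj})^2
 \le\E\|\bm K^{ml}\|_{\op}^2\le C .
\end{equation}
Since $n_m-1\ge n/2$, the lemma follows.
\end{proof}

This gives Theorem 1 of AKO, with a bound valid at every width.

\begin{theorem}\label{thm:main}\upshape
For any two different units $(m,i)$ and $(l,j)$, and all $a,c\ge0$,
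\[
 \E\bigl|G(w^m_{ia},w^l_{jc})\bigr|\le C/\sqrt n .
\]
In particular, every element of $\bm G$ outside the unit-wise diagonal blocks is $O_p(1/\sqrt n)$.
\end{theorem}

\begin{proof}
By (\ref{eq:G}), H\"older's inequality and the swap lemma,
\[
 \E\bigl|G(w^m_{ia},w^l_{jc})\bigr|
 \le\Ex\bigl[\|K^{ml}_{ij}\|_2\|x^{m-1}_a\|_4\|x^{l-1}_c\|_4\bigr]
 \le\frac C{\sqrt n}\,\Ex\bigl[\|x^{m-1}_a\|_4^2+\|x^{l-1}_c\|_4^2\bigr].
\]
The last expectation is bounded by (\ref{eq:x}). Markov's inequality gives the stochastic order.
\end{proof}

\noindent\textbf{Remark:} The rate cannot be improved. For $\varphi(u)=u$ we have $G(b^{L-1}_i,b^L_j)=w^L_{ji}$, which is $N(0,\sigma_L^2/n_{L-1})$.

\medskip\noindent
\textbf{Remark:} Apart from the bounds (\ref{eq:x}) and (\ref{eq:K}), we used only the invariance of the distribution under (\ref{eq:swap}). Gradient descent preserves this invariance (Tsuchida et al., 2018). The theorem therefore holds at any stage of learning at which those two bounds hold. We do not study how long they persist.

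\section{Fisher information within a unit}

The proof of Theorem~\ref{thm:main} did not require the values of the diagonal blocks. AKO obtain these values in the course of their derivation. They also remark that $\bm G-\bm G^*$ tends to 0 in the max-norm, where $\bm G^*$ is the unit-wise diagonal part of $\bm G$. We prove both facts here. The tool is Gaussian conditioning, a standard method (Bayati \& Montanari, 2011; Bolthausen, 2014) that Arora et al.\ (2019) and Yang (2020) applied to backpropagation.

In this section we also assume that all $\sigma_{bl}>0$ and that $\Ex|x_a|^p\le C_p$ for all $a$ and $p$. We write $X=O_*(\epsilon)$ if $\Ex\E|X|^p\le C_p\epsilon^p$ for every $p$, uniformly in the indices. By H\"older's inequality such estimates may be multiplied. Inequality (\ref{eq:rec}) also holds when the norms include the average over inputs, so $x^l_a=O_*(1)$. With $\gamma$ the standard Gaussian measure and $\tau_l$ as in (\ref{eq:tau}), put
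\[
 \chi_l=\frac{n_l}{n_{l-1}}\,\sigma_l^2\int\varphi'(\tau_lv)^2\,\gamma(dv),
 \qquad \chi^L_{m+1}=\chi_{m+1}\cdots\chi_L,\qquad \chi^L_{L+1}=1 .
\]
For $l\ge2$ these factors are bounded. For equal widths they are the enlargement factors of AKO.

\begin{theorem}\label{thm:diag}\upshape
Under these assumptions, for all pairs of parameters,
\begin{equation}\label{eq:diag}
 G(w^m_{ia},w^l_{jc})=\delta_{ml}\delta_{ij}\,
 \Ex\bigl[\chi^L_{m+1}\varphi'(u^m_i)^2x^{m-1}_ax^{m-1}_c\bigr]+O_*(n^{-1/2}).
\end{equation}
If also $n_0\le\kappa n$, the max-norm of $\bm G-\bm G^*$ is $O_p(n^{-1/2+\epsilon})$ for every $\epsilon>0$.
\end{theorem}

\begin{proof}
By (\ref{eq:G}) and Jensen's inequality, (\ref{eq:diag}) follows from
\begin{equation}\label{eq:claim}
 K^{ml}_{ij}=\delta_{ml}\delta_{ij}\,\chi^L_{m+1}\varphi'(u^m_i)^2+O_*(n^{-1/2})\qquad(m\le l).
\end{equation}
This is exact for $m=L$, and we use downward induction on $m$. Let $m<L$. Write $\bm W,\bm u,\tau$ for $\bm W^{m+1},\bm u^{m+1},\tau_{m+1}$. Put $s^2=\sigma_{m+1}^2/n_m$ and $\bm M=\bm K^{m+1,m+1}$, and let $\bm w_i$ be column $i$ of $\bm W$. Then, with $\bm e_j$ a coordinate vector,
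\begin{equation}\label{eq:forms}
\begin{aligned}
 K^{mm}_{ij}&=\varphi'(u^m_i)\varphi'(u^m_j)\,\bm w_i^T\bm M\bm w_j,\\
 K^{ml}_{ij}&=\varphi'(u^m_i)\,\bm w_i^T\bm K^{m+1,l}\bm e_j\qquad(l>m).
\end{aligned}
\end{equation}

Condition on the input and the first $m$ layers. Take a new independent vector $\bm z\sim N(0,\bm I)$, and put
\[
 \hat{\bm W}=\bm W+\frac{s^2}{\tau}\Bigl(\bm z-\frac{\bm u}{\tau}\Bigr)(\bm x^m)^T .
\]
Row $r$ of $\bm W$ has covariance $s^2\bm x^m$ with $u_r$, and $u_r$ has variance $\tau^2$. It follows that row $r$ of $\hat{\bm W}$ is uncorrelated with $u_r$ and has covariance matrix $s^2\bm I$. These variables are jointly Gaussian, and different rows are independent. So $\hat{\bm W}$ has independent $N(0,s^2)$ entries and is independent of $\bm u$ and the later parameters, hence of $\bm J^{m+1},\dots,\bm J^L$.

Since $\tau\ge\sigma_{b,m+1}$ and $|\bm z-\bm u/\tau|=O_*(\sqrt n)$, the columns satisfy $|\hat{\bm w}_i-\bm w_i|=O_*(n^{-1/2})$. By (\ref{eq:W}) and (\ref{eq:K}), we may replace $\bm w_i,\bm w_j$ in (\ref{eq:forms}) by $\hat{\bm w}_i,\hat{\bm w}_j$ at a cost of $O_*(n^{-1/2})$. For different units, what remains is the inner product of $\hat{\bm w}_i$ with a conditionally independent vector of length $O_*(1)$. This is $O_*(n^{-1/2})$.

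For a single unit, we use the Marcinkiewicz--Zygmund inequality in the following form: independent centered variables satisfy
\begin{equation}\label{eq:MZ}
 \|X_1+\dots+X_N\|_p\le C_p\sqrt N\max_r\|X_r\|_p\qquad(p\ge2).
\end{equation}
It gives
\begin{align*}
 \hat{\bm w}_i^T\bm M\hat{\bm w}_i
 &=s^2\tr\bm M+O_*(n^{-1/2})\\
 &=\chi^L_{m+2}\,s^2\sum_r\varphi'(u_r)^2+O_*(n^{-1/2})
 =\chi^L_{m+1}+O_*(n^{-1/2}).
\end{align*}
The first equality is (\ref{eq:MZ}) in an eigenbasis of $\bm M$, conditionally on $\bm M$. The second is the induction hypothesis, together with $s^2n_{m+1}\le C$. The third is (\ref{eq:MZ}) conditionally on $\bm x^m$. This proves (\ref{eq:claim}).

Finally, if $n_0\le\kappa n$, then $\bm G$ has at most $Cn^4$ elements. By (\ref{eq:diag}), the max-norm of $\bm G-\bm G^*$ has $L^p$ norm at most $C_pn^{4/p-1/2}$. Take $p\ge4/\epsilon$.
\end{proof}

The estimate $\bm w_i^T\bm M\bm w_j=\chi^L_{m+1}\delta_{ij}+O_*(n^{-1/2})$ obtained in this proof is the domino lemma of AKO.

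\medskip\noindent
\textbf{Remark:} The factor $\chi_L$ contains $n_L/n_{L-1}$. When $n_L$ is bounded, both theorems hold, but the diagonal blocks of hidden units are small too. The theorems separate these blocks from the others only when the output layer is wide. Dong et al.\ (2025) found a similar role for the number of classes.

\section{Block structure in residual networks}

The residual network of AKO has all widths equal to $n$ and layers
\[
 \bm u^l=\bm W^l\bm x^{l-1}+\bm b^l,\qquad
 \bm x^l=\bm V^l\varphi(\bm u^l)+\alpha\bm x^{l-1}.
\]
The entries of $\bm V^l$ are further independent $N(0,\sigma_v^2/n)$ variables, and $\bm G$ is taken with respect to the $\bm W^l$ and $\bm b^l$. We return to the assumptions of Section 2. Now $\E$ includes the $\bm V^l$, and constants may depend on $\alpha$ and $\sigma_v$. The next theorem is the block diagonality asserted in Theorem 2 of AKO.

\begin{theorem}\upshape
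The bound of Theorem~\ref{thm:main} holds for the residual network.
\end{theorem}

\begin{proof}
Equation (\ref{eq:G}) holds with
\[
 \bm J^m=(\bm V^L\bm D^L\bm W^L+\alpha\bm I)\cdots
 (\bm V^{m+1}\bm D^{m+1}\bm W^{m+1}+\alpha\bm I)\,\bm V^m\bm D^m,
\]
and (\ref{eq:K}) follows from Appendix I as before. Given $\bm u^l$, the difference $x^l_a-\alpha x^{l-1}_a$ is centered Gaussian with variance $\sigma_v^2|\varphi(\bm u^l)|^2/n$. So (\ref{eq:rec}) holds with $C_p\|x^{l-1}_a\|_p^2$ added to its bounds, and (\ref{eq:x}) follows.

In place of (\ref{eq:swap}), use $(\bm W^m,\bm b^m,\bm V^m)\mapsto(\bm P\bm W^m,\bm P\bm b^m,\bm V^m\bm P)$, which is available for $m=L$ as well. It preserves the distribution and every $\bm x^l$, turns $\bm J^m$ into $\bm J^m\bm P$, and fixes $\bm J^l$ for $l>m$. Inequality (\ref{eq:count}) and the proof of Theorem~\ref{thm:main} now apply unchanged.
\end{proof}

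\section{Conclusions}

The unit-wise structure found by AKO follows from two properties of a random network: its Jacobians and signals are of order 1, and its hidden units are interchangeable. A layer-by-layer mean field calculation is needed only to evaluate the diagonal blocks. Our estimates, like those of AKO, concern individual elements. As those authors point out, such estimates do not imply that the inverse of $\bm G^*$ approximates that of $\bm G$.

\section*{Appendix I: \; Norm of a Gaussian matrix}

We recall the standard proof of (\ref{eq:W}) (Vershynin, 2018, Section 4.4). Let $\bm Z$ be an $r\times k$ matrix of independent $N(0,1)$ entries. Choose maximal $1/4$-separated subsets of the unit spheres of $\mathbb R^r$ and $\mathbb R^k$. They have at most $9^r$ and $9^k$ points, because the open balls of radius $1/8$ around the points are disjoint and lie in a ball of radius $9/8$. Every unit vector is within $1/4$ of a chosen point, so
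\[
 \|\bm Z\|_{\op}\le\max\bm y^T\bm Z\bm z+\tfrac12\|\bm Z\|_{\op},
\]
where the maximum is over chosen points. Each $\bm y^T\bm Z\bm z$ is $N(0,1)$, and a union bound gives
\[
 \Pr\bigl\{\|\bm Z\|_{\op}^2>8(r+k)\log9+8t\bigr\}\le e^{-t}\qquad(t\ge0).
\]
Hence $\E\|\bm Z\|_{\op}^p\le C_p(r+k)^{p/2}$. For $l\ge2$ we have $\bm W^l=\sigma_l\bm Z/\sqrt{n_{l-1}}$ with $r+k\le(1+\kappa)n_{l-1}$, which gives (\ref{eq:W}).

\section*{Appendix II: \; Activations of polynomial growth}

Theorem~\ref{thm:main} also holds if $\varphi$ is locally Lipschitz with $|\varphi'(u)|\le C(1+|u|)^d$, provided that $\Ex|x_a|^p\le C_p$ for all $a$ and $p$. We average over the whole of $\bm K^{ml}$ instead of one column, and use the notation $O_*$ of Section 5.

If the coordinates of $\bm x^{l-1}$ are $O_*(1)$, then by (\ref{eq:tau}) so are $\tau_l$, $u^l_a$, $x^l_a$ and $\varphi'(u^l_a)$. Thus all of these are $O_*(1)$ in every layer.

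Let $\|\bm A\|_{S_p}$ be the $\ell^p$ norm of the singular values of $\bm A$. H\"older's inequality for these norms states that $\|\bm A_1\cdots\bm A_r\|_{S_2}\le\prod_t\|\bm A_t\|_{S_{p_t}}$ when $\sum_t1/p_t=1/2$ (Bhatia, 1997, Chapter IV). The product $\bm K^{ml}$ contains $q\le2L$ diagonal factors. Give each of them the exponent $2q$, and give each weight matrix the exponent $\infty$. Since
\[
 \|\bm D^k\|_{S_{2q}}^{2q}=\sum_a\varphi'(u^k_a)^{2q}=O_*(n),
\]
the bound (\ref{eq:W}) yields $\sum_{i,j}(K^{ml}_{ij})^2=O_*(n)$.

As before, assume $m\le l$ and $m<L$. Swaps in layers $m$ and $l$ show that all entries of $\bm K^{ml}$ joining different units have the same distribution. (A swap in layer $L$ acts on $\bm W^L$ and $\bm b^L$ only, and turns $\bm K^{mL}$ into $\bm K^{mL}\bm P$.) If $l=L$, the entry $K^{mL}_{ij}$ involves no output unit other than $j$. Its distribution then does not depend on $n_L$, and we may take $n_L=n$. In every case at least $n(n-1)$ entries share the distribution of $K^{ml}_{ij}$, so $\Ex\E[(K^{ml}_{ij})^2]\le C/n$. H\"older's inequality in (\ref{eq:G}) completes the proof.

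\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amari, S. (1998). Natural gradient works efficiently in learning. \emph{Neural Computation} 10, 251--276.

Amari, S., Karakida, R. \& Oizumi, M. (2018). Fisher information and natural gradient learning of random deep networks. arXiv:1808.07172. Conference version: AISTATS 2019, PMLR 89, 694--702. Theorem numbers refer to the arXiv version.

Arora, S., Du, S. S., Hu, W., Li, Z., Salakhutdinov, R. \& Wang, R. (2019). On exact computation with an infinitely wide neural net. arXiv:1904.11955.

Bayati, M. \& Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Transactions on Information Theory} 57, 764--785.

Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics} 325, 333--366.

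Chen, A. M., Lu, H. \& Hecht-Nielsen, R. (1993). On the geometry of feedforward neural network error surfaces. \emph{Neural Computation} 5, 910--927.

Dong, Z., Zhang, Y., Yao, J. \& Sun, R. (2025). Towards quantifying the Hessian structure of neural networks. arXiv:2505.02809.

Karakida, R. \& Osawa, K. (2020). Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. arXiv:2010.00879.

Ollivier, Y. (2015). Riemannian metrics for neural networks I: feedforward networks. \emph{Information and Inference} 4, 108--153.

\emph{Quantitative limits of tensor programs for backward passes and gradient descent} (2026). arXiv:2612.37191.

Schoenholz, S. S., Gilmer, J., Ganguli, S. \& Sohl-Dickstein, J. (2017). Deep information propagation. ICLR; arXiv:1611.01232.

Tsuchida, R., Roosta, F. \& Gallagher, M. (2018). Exchangeability and kernel invariance in trained MLPs. arXiv:1810.08351.

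Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Yang, G. (2020). Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.

\endgroup
\end{document}
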